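\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Beyond the Plotkin Point, Uncoded Transmission of Any Gaussian Source over a Noiseless Linear Channel Is Minimax Against an Omniscient Jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoded transmission is known to be optimal against a correlated jammer when the source and the channel are matched. We show that a strong jammer makes matching unnecessary. A Gaussian vector with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ is sent with expected energy $P_U$, and without shared randomness, over a noiseless linear channel with singular values $h_1\ge h_2\ge\cdots$. An omniscient jammer, which sees the source and the codeword, adds a signal of expected energy $P_J$. If $P_J\ge h_1^2P_U/2$, the minimax squared error over all codes is exactly $\sum_i\lambda_i\min\{1,P_J/(h_i^2P_U)\}$, and sending principal components uncoded attains it. This holds for every spectrum, bandwidth ratio and blocklength. The converse uses a Borsuk--Ulam partition of Gaussian space in place of Shannon's bound. For the identity channel we give three extensions. Under peak constraints the formula holds asymptotically when $P_J/P_U>1/2$, and this constant is best possible. For white sources without bandwidth expansion, uncoded transmission stays minimax under an explicit amount of channel noise. For any spectrum without bandwidth expansion, it also stays minimax against a jammer that sees only the codeword, provided that the noise is small and $P_J/P_U$ lies in a narrow range near one that depends on the eigenvalue spread.
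\end{abstract}

\section{Introduction}
This paper concerns the transmission of a Gaussian source in the presence of a jammer that listens before it acts. Without a jammer, Gastpar, Rimoldi and Vetterli~\cite{gastpar} found when uncoded transmission is optimal: the source and the channel must be probabilistically \emph{matched}. Matching is fragile. For a Gaussian source and a white Gaussian channel, it fails when the source has unequal eigenvalues of significant size, or when the source is white and the two bandwidths differ.

Ba\c{s}ar~\cite{basar} solved the jamming game for one Gaussian variable and one channel use, with a jammer that taps the encoder's output. Ba\c{s}ar and Wu~\cite{basarwu} treated a jammer that sees the encoder's input. Budkuley, Dey and Prabhakaran~\cite{bdp}, whose paper is our starting point, gave general matching conditions under which uncoded transmission and i.i.d.\ jamming form a Nash equilibrium for block codes. Their argument fixes a memoryless jammer and applies Shannon's converse to the resulting channel. It therefore cannot show that uncoded transmission is optimal once this channel is unmatched to the source.

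Several other works are relevant. Akyol, Rose and Ba\c{s}ar~\cite{akyol} obtained a matching condition for scalar zero-delay jamming, and named vector sources and channels as a next problem. Kochman, Mazumdar and Polyanskiy~\cite{kmp} introduced the worst-case joint source-channel problem and showed that separation fails in it; see also~\cite{young}. Closest in spirit to our result is a theorem of Polyanskiy~\cite[Theorem 3]{polyanskiy} on maps between Hamming spaces. Beyond the Plotkin point, where error-correcting codes have zero rate, it shows that repetition is asymptotically optimal for integer bandwidth expansion. That bound does not depend on the bandwidth. We know of no published exact solution of the Gaussian game with fewer channel uses than source symbols.

Here we determine the exact minimax distortion of every Gaussian source over every noiseless linear channel, when the jammer sees the source and the codeword and has at least half of the largest energy that the user can deliver. The user has no secret key. The optimal code sends principal components uncoded (Theorem~\ref{thm:main}). The threshold is the Euclidean Plotkin point~\cite{blachman}. The converse rests on a geometric fact: for \emph{any} map from a Gaussian source into $\R^n$, two source vectors can be coupled so that their images are uncorrelated, while the vectors are nearly opposite in all but $n$ directions. The jammer moves the channel output to the midpoint of the two codewords. We derive this fact with the bisection method of Lov\'asz and Simonovits~\cite{ls} and Gromov~\cite{gromov}. The idea of combining such partitions with Caffarelli's theorem is due to Akopyan and Karasev~\cite{ak}.

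For the identity channel we then vary the model in three ways. Theorem~\ref{thm:peak} treats peak constraints asymptotically and shows that the threshold is sharp there. Theorem~\ref{thm:noise} allows bounded channel noise for white sources. Theorem~\ref{thm:cor} covers the jammer of~\cite{bdp}, which sees only the codeword, for any spectrum but in a much narrower range of powers. The last two theorems assume that there is no bandwidth expansion.

Section~\ref{sec:model} sets up the game. Section~\ref{sec:main} states and proves the main result, and Section~\ref{sec:ext} proves the extensions. Section~\ref{sec:ex} gives Gaussian examples and a binary counterpart. The last two sections discuss the scope of the results and conclude.

\section{System Model and Problem Statement}\label{sec:model}
\subsection{The Communication Setup}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|V\|=(\E|V|^2)^{1/2}$ for a random vector $V$. Logarithms are natural.

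The source is $S\sim\N(0,\Sigma)$ in $\R^k$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0$. The encoder maps $S$ to $X\in\R^n$ with $\E|X|^2\le P_U$. The decoder observes
\[
Y=HX+J+Z
\]
and outputs an estimate $\hat S$. Here $H$ is an $n\times n$ matrix with singular values $h_1\ge\dots\ge h_n>0$, the jamming signal satisfies $\E|J|^2\le P_J$, and $Z\sim\N(0,\sigma^2I)$ is independent of $(S,X,J)$. The budgets $P_U,P_J>0$ are totals for the block. Since $k$ and $n$ are arbitrary, block codes of every length are included. The encoder and the decoder are arbitrary measurable maps. Each may use private randomness, but they share none.

After rotations we may take $\Sigma$ and $H$ to be diagonal. We put $\lambda_i=0$ for $i>k$ and $h_i=0$ for $i>n$, and write
\[
c_j=\lambda_1+\dots+\lambda_j,\qquad q=P_J/P_U .
\]

The jammer knows the code and may randomize. An \emph{omniscient} jammer chooses $J$ after seeing $(S,X)$, as in~\cite{kmp}. A \emph{correlated} jammer chooses $J$ after seeing only $X$, as in~\cite{bdp}. Neither sees $Z$.

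\subsection{The Problem Statement}
We seek the least distortion that the user can guarantee,
\[
\inf_{\text{codes}}\ \sup_{\text{jammers}}\ \E|S-\hat S|^2 .
\]
We denote it by $D_o$ for omniscient jammers and by $D_c$ for correlated jammers, so that $D_c\le D_o$. When the game has a Nash equilibrium, this is its utility. The minimax value is defined whether or not an equilibrium exists.

\section{The Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\sigma=0$ and $P_J\ge h_1^2P_U/2$. Then, for all $k$, $n$, $\Sigma$ and $H$,
\begin{equation}\label{eq:main}
D_o=D^*:=\sum_{i=1}^k\lambda_i\min\Big\{1,\frac{q}{h_i^2}\Big\},
\end{equation}
where the minimum is $1$ if $h_i=0$. The value is attained by sending $S_i$ uncoded on the $i$th channel coordinate whenever $h_i^2>q$, and discarding the other source components.
\end{theorem}

\emph{Proof of Theorem~\ref{thm:main}:} Part A evaluates the uncoded scheme. Part B constructs a jammer for an arbitrary code.

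\medskip\noindent\emph{Part A:}
Let $\mathcal I=\{i\le k:h_i^2>q\}$. If $\mathcal I$ is empty, take $\hat S=0$. Otherwise define $a>0$ by $a^2\sum_{i\in\mathcal I}\lambda_i/h_i^2=P_U$. Put $X_i=aS_i/h_i$ and $\hat S_i=Y_i/a$ for $i\in\mathcal I$, and set all other coordinates to zero. Against any jammer the distortion is at most
\[
\sum_{i\notin\mathcal I}\lambda_i+\frac{P_J}{a^2}=D^* .
\]

\medskip\noindent\emph{Part B:}
We use the following known facts.
\begin{itemize}
\item[(F1)] (Borsuk--Ulam.) A continuous odd map from the unit sphere of $\R^{j+1}$ to $\R^j$ has a zero.
\item[(F2)] (Borell~\cite{borell}.) There is an absolute constant $a_0>0$ such that $(\E|W|)^2\ge a_0\E W^2$ for every real log-concave random variable $W$. This includes affine functionals of a Gaussian vector conditioned on a convex set.
\item[(F3)] (Caffarelli~\cite{caffarelli}.) If $C\subset\R^k$ is convex with positive measure, then $\N(0,I)$ conditioned on $C$ is the image of $\N(0,I)$ under a $1$-Lipschitz map $\Phi_C$.
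\item[(F4)] (Hermite expansion~\cite[Ch.~11]{odonnell}.) Let $\zeta,\zeta'$ be jointly Gaussian standard vectors with cross-covariance $\theta I$. Let $f_d,g_d$ be the Hermite components of degree $d$ of square-integrable functions $f,g$. Then $\E f(\zeta)g(\zeta')=\sum_d\theta^d\,\E f_d(\zeta)g_d(\zeta)$. For Lipschitz $f$, also $\E|\nabla f|^2=\sum_d d\|f_d\|^2$. In particular, an $\ell$-Lipschitz function of $\zeta$ has variance at most $\ell^2$.
\item[(F5)] (von Neumann.) If $M\succeq0$ has eigenvalues $m_1\ge m_2\ge\cdots$, then $\tr\Sigma M\le\sum_i\lambda_im_i$.
\end{itemize}

Let $\xi=\Sigma^{-1/2}S\sim\N(0,I_k)$. The first lemma cuts $\R^k$ into cells that are almost $j$-dimensional, without changing the mean of a given $\R^j$-valued function. It is a variant of the ``pancake'' decomposition of~\cite{gromov,ak} that needs no continuity. For a cell $C$, let $\mu(C)$ be the $(j+1)$th largest eigenvalue of $\Cov(\xi\mid\xi\in C)$, with $\mu(C)=0$ if $j\ge k$.

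\begin{lemma}\label{lem:partition}
Let $F:\R^k\to\R^j$ satisfy $\E|F(\xi)|<\infty$, and let $\eta>0$. There is a finite partition of $\R^k$, up to a null set, into convex cells such that the cell $\C$ containing $\xi$ satisfies
\[
\E[F(\xi)\mid\C]=\E F(\xi),\qquad \E\,\mu(\C)\le\eta .
\]
\end{lemma}
\begin{proof}
If $j\ge k$, one cell suffices. Let $j<k$, and subtract a constant so that $\E F(\xi)=0$.

Suppose that $C$ is convex with positive measure and that $F$ has conditional mean zero on $C$. In this paragraph all expectations are conditional on $\xi\in C$. Let $b=\E\xi$. For unit vectors $u$ in the span of the top $j+1$ eigenvectors of the conditional covariance, put
\[
\psi(u)=\E\big[F(\xi)\mathbf 1\{\langle u,\xi-b\rangle>0\}\big].
\]
Hyperplanes are null, so $\psi$ is continuous and $\psi(u)+\psi(-u)=0$. By (F1), $\psi(u)=0$ for some $u$. Cut $C$ according to the sign of $W=\langle u,\xi-b\rangle$. Both halves are convex and have positive measure, and $F$ has mean zero on each. Revealing the half lowers the expected trace of the conditional covariance by
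\[
\E\big|\E[\xi-b\mid\operatorname{sign}W]\big|^2\ \ge\ \E\big(\E[W\mid\operatorname{sign}W]\big)^2\ \ge\ (\E|W|)^2\ \ge\ a_0\,\mu(C).
\]
The last step uses (F2) and $\E W^2\ge\mu(C)$.

Start from $\R^k$ and cut every cell in every round. Let $\C_t$ be the cell containing $\xi$ after $t$ rounds. The expected trace starts at $k$ and stays nonnegative, so $a_0\sum_t\E\mu(\C_t)\le k$. Hence $\E\mu(\C_t)\le\eta$ for some $t$.
\end{proof}

Now fix an encoder, an index $1\le j\le n$, and numbers $\theta\in[0,1)$ and $\eta>0$. Apply Lemma~\ref{lem:partition} to the first $j$ coordinates of $F(\xi)=\E[X\mid\xi]$. Draw a cell $\C$ with probability equal to its Gaussian measure. Independently, draw $\zeta,\zeta'$ as in (F4), and put
\begin{equation}\label{eq:pair}
S^0=\Sigma^{1/2}\Phi_\C(\zeta),\qquad S^1=-\Sigma^{1/2}\Phi_\C(\zeta').
\end{equation}
Both vectors have law $\N(0,\Sigma)$, because this law is symmetric. Run the encoder independently on $S^0$ and $S^1$ to get $X^0$ and $X^1$.

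\begin{lemma}\label{lem:pair}
This coupling satisfies
\begin{align}
|\Cov(X^0_i,X^1_i)|&\le\theta\Var(X_i)\qquad(1\le i\le j),\label{eq:cov}\\
\E\big[|S^0+S^1|^2\mid\C\big]&\le2(1-\theta)c_j+2\mu(\C)\tr\Sigma .\label{eq:sum}
\end{align}
\end{lemma}
\begin{proof}
Let $f=F_i-\E X_i$. The covariance in \eqref{eq:cov} equals $\E\big[f(\Phi_\C(\zeta))\,f(-\Phi_\C(\zeta'))\big]$. Given $\C$, the first factor has mean zero. By (F4), the conditional expectation of the product is therefore at most, in absolute value, $\theta$ times the product of the two conditional $L^2$ norms. The Cauchy--Schwarz inequality over $\C$ gives the bound $\theta\,\E f(\xi)^2\le\theta\Var(X_i)$.

For \eqref{eq:sum}, fix a cell $C$ and let $M$ be the second moment matrix of $\Phi_C(\zeta)-\Phi_C(\zeta')$. For a unit vector $u$, the function $g=\langle u,\Phi_C\rangle$ is $1$-Lipschitz, and (F4) gives
\[
u^TMu=2\sum_{d\ge1}(1-\theta^d)\|g_d\|^2 .
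\]
Since $1-\theta^d\le d(1-\theta)$, this is at most $2(1-\theta)$. It is also at most $2\Var g$. Hence $M\preceq2(1-\theta)I$ and $M\preceq2\Cov(\xi\mid\xi\in C)$. So the top $j$ eigenvalues of $M$ are at most $2(1-\theta)$, and the others are at most $2\mu(C)$. The left side of \eqref{eq:sum} is $\tr\Sigma M$, and (F5) finishes the proof.
\end{proof}

The jammer uses the coupling as follows. Let $\G=(\C,S^0,S^1,X^0,X^1)$, and let $B$ be a fair bit independent of $\G$. The pair $(S^B,X^B)$ has the law of $(S,X)$. So an omniscient jammer can sample $(\G,B)$ from its conditional law given that $(S^B,X^B)$ equals the pair it has observed. If it makes $Y$ a function of $\G$, then even a decoder that is told $\G$ learns nothing about $B$. Its distortion is at least
\begin{equation}\label{eq:genie}
\E\big|S^B-\E[S^B\mid\G]\big|^2=\tr\Sigma-\tfrac14\E|S^0+S^1|^2 .
\end{equation}

For $1\le j\le n$, \emph{attack $j$} uses the coupling with index $j$ and $\theta=0$, and chooses $J$ so that
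\[
Y_i=\tfrac12h_i(X^0_i+X^1_i)\quad(i\le j),\qquad Y_i=0\quad(i>j).
\]
Attack $0$ makes $Y=0$. By \eqref{eq:cov}, attack $j$ spends
\[
\tfrac14h_i^2\,\E(X^0_i-X^1_i)^2\le\tfrac12h_i^2\,\E X_i^2
\]
on a coordinate $i\le j$. It spends $h_i^2\E X_i^2$ on a coordinate $i>j$. By \eqref{eq:sum} and \eqref{eq:genie}, it causes distortion at least $(1-\eta)\tr\Sigma-c_j/2$, where $c_0=0$.

Finally we mix these attacks. Put $r_i=\max\{0,1-q/h_i^2\}$ for $i\le n$, and $r_{n+1}=0$. The $r_i$ are nonincreasing, and the hypothesis says that $r_1\le1/2$. Use attack $j\ge1$ with probability $2(r_j-r_{j+1})$, and attack $0$ with probability $1-2r_1$. The chosen index is at least $i$ with probability $2r_i$. The expected energy is therefore at most
\[
\sum_{i=1}^n(1-r_i)h_i^2\,\E X_i^2\le q\,\E|X|^2\le P_J .
\]
Even if the decoder is told the index, the distortion is at least
\[
(1-\eta)\tr\Sigma-\sum_{j=1}^n(r_j-r_{j+1})c_j=(1-\eta)\tr\Sigma-\sum_{i=1}^nr_i\lambda_i=D^*-\eta\tr\Sigma .
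\]
Letting $\eta\to0$ completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Three Extensions of Theorem~\ref{thm:main}}\label{sec:ext}
Throughout this section $H=I$. Let $S_{[n]}$ consist of the first $n$ source components, padded with zeros if $n>k$. The \emph{uncoded scheme} sends $X=aS_{[n]}$ with $a^2=P_U/c_n$. It estimates the transmitted components by the corresponding entries of $Y/a$, and the others by zero. For $n\le k$ this gives
\begin{equation}\label{eq:ach}
D_c\le D_o\le\tr\Sigma-rc_n,\qquad\text{where}\quad r:=1-\frac{P_J+n\sigma^2}{P_U}.
\end{equation}

\subsection{Peak Constraints}
The jammer of Theorem~\ref{thm:main} varies its energy from block to block. Asymptotically it does not need to. Let $D_{\rm peak}$ be the minimax distortion against omniscient jammers when $|X|^2\le P_U$ and $|J|^2\le P_J$ must hold with probability one.

\begin{theorem}\label{thm:peak}
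Let $H=I$ and $\sigma=0$, and fix $q\in(1/2,1)$. Along any sequence of systems with $\lambda_1/\tr\Sigma\to0$ and arbitrary $n$,
\[
D_{\rm peak}=\tr\Sigma-(1-q)c_n+o(\tr\Sigma).
\]
For every $q\in(0,1/2)$, this statement fails for white sources with a sufficiently large fixed ratio $n/k$.
\end{theorem}
For $q\ge1$ the jammer can cancel $X$, and $D_{\rm peak}=\tr\Sigma$ as in \eqref{eq:main}.
\begin{proof}
Rescale so that $\tr\Sigma=1$. Then $\lambda_1\to0$ and $D^*=1-(1-q)c_n$.

\emph{Upper bound.} Project the uncoded codeword onto the ball of radius $\sqrt{P_U}$. The error on the transmitted components has norm at most $\big||S_{[n]}|-\sqrt{c_n}\big|+\sqrt{qc_n}$. The first term has second moment at most $\Var(|S_{[n]}|^2)/c_n\le2\lambda_1$. So the distortion is at most $D^*+o(1)$.

\emph{Lower bound.} Fix $\epsilon\in(0,2q-1)$ and put $\theta=2q-1-\epsilon$. Consider any sequence of codes. By Jensen's inequality we may take each decoder to be a Borel function $g$. Call $(s,x)$ \emph{safe} if $|x|^2\le P_U$ and
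\[
|s-g(y)|^2\le D^*-3\epsilon\qquad\text{whenever }|y-x|^2\le P_J .
\]
The safe set is coanalytic, hence universally measurable. Outside it, the jammer can select a violating $y$ measurably, by the Jankov--von Neumann theorem~\cite{kechris}. Since $\epsilon$ is arbitrary, it suffices to show that $\Pr\{(S,X)\text{ is safe}\}\to0$.

Suppose instead that this probability is at least $2p>0$ along a subsequence. Take a compact set of safe pairs with probability at least $p$, and let $\mathcal A$ be its projection to $\R^k$. Choose Borel maps $\pi$ and $f$ such that $\pi(s)$ is a nearest point of $\mathcal A$ to $s$ and $(\pi(s),f(s))$ is safe. The distance $|S-\pi(S)|$ is a $\sqrt{\lambda_1}$-Lipschitz function of $\xi$, so its variance is at most $\lambda_1$. It vanishes with probability at least $p$. Hence it tends to zero in probability.

Apply Lemma~\ref{lem:pair} to the encoder $f$, with $j=n$, $\eta=\lambda_1$ and our $\theta$. By \eqref{eq:cov}, $\E\langle X^0,X^1\rangle\ge-\theta P_U$. Also $\langle X^0,X^1\rangle\le P_U$. So with probability at least $\epsilon/(1+\theta+\epsilon)\ge\epsilon/2$ we have $\langle X^0,X^1\rangle\ge-(\theta+\epsilon)P_U$, and then $|X^0-X^1|^2\le4P_J$. On this event the midpoint is within $\sqrt{P_J}$ of both codewords. Safety and the triangle inequality then give
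\begin{equation}\label{eq:close}
|\pi(S^0)-\pi(S^1)|^2\le4(D^*-3\epsilon).
\end{equation}

Given $\C$, the norm $|S^0+S^1|$ is a $2\sqrt{\lambda_1}$-Lipschitz function of a standard Gaussian vector, so its conditional variance tends to zero. By \eqref{eq:sum}, with probability tending to one,
\[
|S^0+S^1|^2\le2(1-\theta)c_n+\epsilon\le4(1-q)c_n+3\epsilon .
\]
Moreover $|S^0|^2$ and $|S^1|^2$ tend to $1$ in probability. By the parallelogram law, $|S^0-S^1|^2\ge4(D^*-\epsilon)$ with probability tending to one. Since $\pi$ moves each vector by $o(1)$ in probability, this contradicts \eqref{eq:close}.

\emph{Sharpness.} Let $q<1/2$. For some $R>0$ and all large $n$, the sphere of radius $\sqrt{P_U}$ contains $e^{nR}$ points at mutual distances greater than $2\sqrt{P_J}$; see~\cite{shannon,blachman}. The jammer cannot confuse these points. Use them to send the index of a rate-distortion code for a white source. The distortion is at most $e^{-2Rn/k}+o(1)$. For a large fixed ratio $n/k$, this is below $D^*=q$.
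\end{proof}

\subsection{Channel Noise}
\begin{theorem}\label{thm:noise}
Let $\Sigma=I$, $H=I$ and $n\le k$, and let $r$ be as in \eqref{eq:ach}. If
\[
0<n\sigma^2/P_U\le r(1-2r),
\]
then $D_o=k-nr$, and the uncoded scheme is minimax.
\end{theorem}
The midpoint attack leaves only an $n$-dimensional part of the source to be estimated. This part is dominated by a Gaussian source matched to the channel, so Shannon's bound becomes tight.
\begin{proof}
The hypothesis implies $0<r<1/2$. Use the coupling \eqref{eq:pair} with $j=n$ and $\theta=0$. Put
\[
m=\E X,\qquad Q=\E|X-m|^2\le P_U,\qquad \bar X=\tfrac12(X^0+X^1)-m .
\]
Then $\E[X-m\mid\G]=\bar X$, and $\E|\bar X|^2=Q/2$ by \eqref{eq:cov}. The jammer makes $X+J=m+2r\bar X+W$. Here $W\sim\N(0,wI)$ is independent of everything else, and $w\ge0$ is defined by $n(w+\sigma^2)=r(1-2r)P_U$. Its energy is
\[
(1-2r+2r^2)Q+nw\le(1-r)P_U-n\sigma^2=P_J .
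\]
The channel from $\bar X$ to $Y$ is a Gaussian channel with signal-to-noise ratio at most $2r/(1-2r)$. Hence
\begin{equation}\label{eq:cap}
I(\G;Y)\le\frac n2\log\frac1{1-2r}.
\end{equation}

Let $T=\E[S\mid\G]=(S^0+S^1)/2$. A decoder that is told $\C$ has distortion at least $k-\|\E[T\mid Y,\C]\|^2$. Condition on $\C=C$. Then $T$ is half the difference of two independent copies of $\xi$ conditioned on $C$. Let $\Pi$ project onto the top $n$ eigenvectors of $\Cov(\xi\mid\xi\in C)$. The part $(I-\Pi)T$ has second moment at most $k\mu(C)/2$.

Harg\'e's inequality~\cite{harge} states that a standard Gaussian vector, conditioned on a convex set and then centered, is dominated by $\N(0,I)$ in the convex order. This order is preserved by independent sums and linear maps. So $\Pi T$ is dominated by $\N(0,\Pi/2)$. By Strassen's theorem~\cite{strassen}, there is $T^*\sim\N(0,\Pi/2)$ with $\E[T^*\mid\Pi T]=\Pi T$. Draw it from $\Pi T$ independently of everything else. Then $\E[T^*\mid Y]=\E[\Pi T\mid Y]$ and $I(T^*;Y)\le I_C:=I(\G;Y\mid\C=C)$. The Gaussian rate-distortion bound for $T^*$ gives
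\[
\E\big[\,|\E[\Pi T\mid Y,\C]|^2\mid\C=C\big]\le\tfrac n2\big(1-e^{-2I_C/n}\big).
\]
Average over the cells, using concavity and \eqref{eq:cap}. This yields $\|\E[T\mid Y,\C]\|^2\le nr+k\eta/2$. Let $\eta\to0$ and compare with \eqref{eq:ach}.
\end{proof}

\subsection{A Jammer That Sees Only the Codeword}
A correlated jammer cannot sample \eqref{eq:pair}, because $X$ need not determine $S$. A different attack works in a smaller range. The range depends on the source only through the spread of its top $n$ eigenvalues.

\begin{theorem}\label{thm:cor}
Let $H=I$ and $n\le k$. Put $\kappa=\lambda_1/\lambda_n$, and let $r$ be as in \eqref{eq:ach}. If
\[
0<r\le\frac1{3000\,\kappa^3}\qquad\text{and}\qquad\frac{n\sigma^2}{P_U}\le\frac r{3\kappa},
\]
then $D_c=D_o=\tr\Sigma-rc_n$, and the uncoded scheme is minimax.
\end{theorem}

The jammer attenuates the codeword and adds Gaussian noise and independent decoy codewords. Decoys are the classical symmetrizing attack; see, e.g.,~\cite{cn}. The next lemma shows that they make nonlinear decoding nearly useless.

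\begin{lemma}\label{lem:decoy}
Let $\xi\sim\N(0,I_k)$, and let $V\in\R^n$ be jointly distributed with $\xi$, with mean zero and covariance $I$. Put
\[
A=\E[V\xi^T],\qquad\epsilon=\E|V-A\xi|^2=n-|A|^2 .
\]
Let $(\xi_l,V_l)$, $1\le l\le L$, be independent copies of $(\xi,V)$, and let $W\sim\N(0,I_n)$ be independent of them. For $\tau>0$ put $U=\sum_lV_l+\sqrt\tau\,W$ and $\gamma=L/\tau$. Then $\varphi=\E[\xi_1\mid U]-A^TU/(L+\tau)$ satisfies
\[
\|\varphi\|^2\le\frac\epsilon\tau\big(4\gamma+2L^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
The function $\varphi$ of $U$ has mean zero, and $\E[\varphi U^T]=0$. Hence $\|\varphi\|^2=\E\langle\xi_1,\varphi\rangle$. By symmetry, $\Gamma=\E[\varphi V_l^T]$ does not depend on $l$, and so
\begin{equation}\label{eq:gamma}
\sqrt\tau\,\E[\varphi W^T]=-L\Gamma .
\end{equation}
Put $t=L^{-1/2}$ and $s=t\tau$. Write $W=\sqrt t\,W'+\sqrt{1-t}\,W''$ with independent standard Gaussian vectors $W',W''$. Let
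\[
O=V_1+\sqrt s\,W',\qquad e=\E[\xi_1\mid O]-\frac{A^TO}{1+s}.
\]
Since $U-O$ is independent of $(\xi_1,O)$,
\begin{equation}\label{eq:split}
\|\varphi\|^2=\frac{\E\langle O,A\varphi\rangle}{1+s}+\E\big\langle e,\E[\varphi\mid O]\big\rangle .
\end{equation}

\emph{The first term.} By \eqref{eq:gamma}, $\E[\varphi O^T]=(1-tL)\Gamma$. So $\E\langle O,A\varphi\rangle=-(tL-1)\,\E\langle V_1,A\varphi\rangle$. Let $\bar N=L^{-1}\sum_l(V_l-A\xi_l)$, so that $\|\bar N\|^2=\epsilon/L$. The operator norm of $A$ is at most one. Symmetry therefore gives
\[
\E\langle V_1,A\varphi\rangle=\|A\varphi\|^2+\E\langle\bar N,A\varphi\rangle\ge-\sqrt{\epsilon/L}\,\|\varphi\| .
\]
As $0\le(tL-1)/(1+s)\le L/\tau$, the first term in \eqref{eq:split} is at most $\sqrt{\gamma\epsilon/\tau}\,\|\varphi\|$.

\emph{The size of $e$.} Compare the law of $(\xi_1,O)$ with the Gaussian law of $(\xi_1,A\xi_1+\sqrt s\,W')$. By convexity, their Kullback--Leibler divergence is at most $\epsilon/(2s)$. By the chain rule, the same bound holds for the average divergence between the two conditional laws of $\xi_1$ given the second component. The Gaussian conditional law has covariance at most $I$, and its mean is linear in the observation. The squared distance between the means is therefore at most twice the divergence; this is the Donsker--Varadhan inequality for linear functions. Thus $\E[\xi_1\mid O]$ is within squared $L^2$ distance $\epsilon/s$ of a linear function of $O$. Since $e$ is the residual of the best linear approximation, $\|e\|^2\le\epsilon/s$.

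\emph{The size of $\E[\varphi\mid O]$.} We use Hoeffding's decomposition. The vectors $\varphi_0=\E[\varphi\mid W]$ and $\varphi_l=\E[\varphi\mid V_l,W]-\varphi_0$ are projections of $\varphi$ onto mutually orthogonal subspaces. Hence
\[
\|\varphi_0\|^2+L\|\varphi_1\|^2\le\|\varphi\|^2 .
\]
Also $\Gamma=\E[\varphi_1V_1^T]$, so $|\Gamma|\le\|\varphi_1\|$. By \eqref{eq:gamma}, the Hermite component of degree one of $\varphi_0$ has squared norm at most $L\gamma\|\varphi_1\|^2$. Conditioning on $W'$ multiplies the squared norm of the component of degree $d$ by $t^d$. Therefore
\[
\|\E[\varphi\mid O]\|^2\le\|\E[\varphi\mid V_1,W']\|^2\le\|\varphi_1\|^2+tL\gamma\|\varphi_1\|^2+t^2\|\varphi_0\|^2\le(t^2+t\gamma)\|\varphi\|^2 .
\]

Substituting the three bounds in \eqref{eq:split} gives $\|\varphi\|\le\sqrt{\epsilon/\tau}\,\big(\sqrt\gamma+\sqrt{t+\gamma}\big)$. The lemma follows by squaring.
\end{proof}

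\begin{proof}[Proof of Theorem~\ref{thm:cor}]
Let the codeword have mean $m$ and covariance $K$. Put $v=\lambda_nP_U/(2c_n)$. Obtain $K'$ from $K$ by raising every eigenvalue below $v$ to $v$. Then $d:=\tr(K'-K)\le nv\le P_U/2$. Define
\[
\rho=\frac{rP_U}{P_U-d}\in[r,2r],\qquad L=\lceil64\kappa^2\rceil,\qquad\tau=\frac1\rho-L .
\]
We have $L\rho\le130\kappa^2r\le1/(21\kappa)$. Hence $\tau>0$ and $\gamma=L/\tau\le1/(20\kappa)$.

\emph{The attack.} Let $X^{(1)}$ be the true codeword. The jammer draws independent copies $X^{(2)},\dots,X^{(L)}$ and arranges that
\[
Y=m+\rho\Big(\sum_{l=1}^L(X^{(l)}-m)+N\Big),\qquad N\sim\N\big(0,\ \tau K'+L(K'-K)\big).
\]
Here $\rho N$ is the sum of $Z$ and the jammer's own independent Gaussian noise. This is possible because
\[
\rho^2\tau v=\rho(1-L\rho)v\ge\frac{20}{21}\cdot\frac{rP_U}{2n\kappa}\ge\sigma^2 .
\]
The attack is feasible, since
\[
\E|J|^2+n\sigma^2=\E|Y-X^{(1)}|^2=(1-\rho)\tr K+\rho d\le P_U-\rho(P_U-d)=P_J+n\sigma^2 .
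\]

\emph{The distortion.} Let $N'\sim\N(0,K'-K)$ be independent of $(S,X)$, and put $V=K'^{-1/2}(X-m+N')$. In the notation of Lemma~\ref{lem:decoy}, $(S,Y)$ has the law of $(\Sigma^{1/2}\xi_1,\ m+\rho K'^{1/2}U)$. The independence of $N'$ gives
\[
\epsilon\ge\tr K'^{-1}(K'-K)=d/v .
\]
The matrix $A^TA$ has rank at most $n$, eigenvalues in $[0,1]$ and trace $n-\epsilon$. By (F5), $\tr\Sigma A^TA\le c_n-\lambda_n\epsilon$. Since $1/\tau=\rho(1+\gamma)$, the lemma gives
\[
\|\varphi\|^2\le\rho\epsilon\cdot\frac{21}{20}\Big(\frac1{5\kappa}+\frac1{4\kappa}\Big)\le\frac{\rho\epsilon}{2\kappa}.
\]
As $\varphi$ is uncorrelated with $U$, we conclude that
\[
\|\E[S\mid Y]\|^2\le\rho\tr\Sigma A^TA+\lambda_1\|\varphi\|^2\le\rho\Big(c_n-\frac{\lambda_n\epsilon}2\Big)\le\rho c_n\Big(1-\frac d{P_U}\Big)=rc_n .
\]
So every decoder has distortion at least $\tr\Sigma-rc_n$, which meets \eqref{eq:ach}.
\end{proof}

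\section{Some Illustrations}\label{sec:ex}
\subsection{Gaussian Systems}
Take an i.i.d.\ unit-variance source, $H=I$ and $\sigma=0$, with $b=n/k<1$ channel uses per source symbol. For $1/2\le q<1$, Theorem~\ref{thm:main} gives the per-letter distortion
\[
D_o/k=1-b+bq
\]
at every blocklength. The linear Gaussian jammer of~\cite{basar,bdp}, combined with Shannon's converse, gives only the strictly smaller lower bound $q^{\,b}$. At $b=q=1/2$, the true value is $0.75$ and that bound is about $0.707$.

With channel noise $n\sigma^2=P_U/50$, Theorem~\ref{thm:noise} gives $D_o/k=1-b(0.98-q)$ for all $0.51\le q\le0.95$.

For a stationary Gaussian source whose spectral density is bounded above and away from zero, $\kappa$ is bounded uniformly in the blocklength. Theorem~\ref{thm:cor} then applies in one open region of the normalized powers, for all blocklengths and all $n\le k$.

\subsection{The Binary System}
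The binary example of~\cite{bdp} has a counterpart under bandwidth compression. Let $S$ be uniform on $\{\pm1\}^k$ and let $X\in\{\pm1\}^n$, with $n\le k$. There is no channel noise. An omniscient jammer flips at most $\delta n$ bits in expectation, and the distortion is the number of wrong source bits.

\begin{proposition}\label{prop:binary}
There is an absolute constant $\delta_0<1/2$ such that, for $\delta_0\le\delta\le1/2$ and all $n\le k$, the minimax expected distortion of this system is $(k-n)/2+\delta n$. Sending $n$ source bits uncoded attains it.
\end{proposition}
\begin{proof}
Only the converse needs an argument. The Friedgut--Kalai--Naor theorem~\cite{fkn,odonnell} gives an absolute constant $C_0\ge1$ such that the Fourier coefficients of every $f:\{\pm1\}^k\to\{\pm1\}$ satisfy
\[
1-\max_i\hat f(i)^2\le C_0\Big(1-\sum_i\hat f(i)^2\Big).
\]
Suppose that $\beta:=1-2\delta\le2/(9C_0)$. The jammer can sample the encoder's private randomness from its conditional law given $(S,X)$. So we may assume that $X_j=f_j(S)$. Choose a set $\mathcal I$ of $n$ source indices that contains a maximizer of $\hat f_j(i)^2$ for each $j$.

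Form a $4\times k$ array with independent columns. Each column is a uniformly random arrangement of $(+,+,-,-)$, except that a column in $\mathcal I$ is replaced with probability $\beta$ by a constant column of random sign. Every row is uniform. As in Section~\ref{sec:main}, the jammer samples the array so that the true source is a uniformly random row. Let $\bar f_j$ be the average of $f_j$ over the four rows. The jammer makes $Y_j$ the sign of $\bar f_j$, with ties set to $+1$. A decoder that is told the array still makes at least $(k-\beta n)/2=(k-n)/2+\delta n$ errors on average.

Bit $j$ is flipped with probability $(1-\E|\bar f_j|)/2$, so it remains to show that $\E|\bar f_j|\ge\beta$. Two rows have correlation $\omega_i=(4\beta-1)/3$ in a column $i\in\mathcal I$, and $\omega_i=-1/3$ in the other columns. Thus
\[
\E|\bar f_j|\ge\E\bar f_j^{\,2}=\sum_{T\subseteq\{1,\dots,k\}}\hat f_j(T)^2\,\frac{1+3\prod_{i\in T}\omega_i}4 .
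\]
The last fraction is $\beta$ for singletons in $\mathcal I$ and zero for other singletons. It is at least $2/9$ for all other $T$, because $\omega_i\in[-1/3,0]$. Writing $M_j=\max_i\hat f_j(i)^2$, we obtain
\[
\E|\bar f_j|\ge\beta M_j+\frac2{9C_0}(1-M_j)\ge\beta .\qedhere
\]
\end{proof}

Here the jammer's knowledge of the source is essential. Let $k=3n$, and send the majority of each triple of source bits. Against a correlated jammer this guarantees at most $(k-3\beta n/2)/2$ errors on average, which beats uncoded transmission for every $\delta<1/2$. So Theorem~\ref{thm:cor} has no binary analogue.

\section{Discussion}
In a matched system, one memoryless jammer is optimal against all codes. The jammers constructed here depend on the code, through the partition in Theorem~\ref{thm:main} and through the decoys in Theorem~\ref{thm:cor}. This dependence is what lets them force more distortion than Shannon's bound for the Gaussian jammer. It also means that our results give minimax values. They do not assert a Nash equilibrium, and they do not apply when the encoder and the decoder share a secret key.

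Three questions remain open. We do not determine the value for $P_J<h_1^2P_U/2$, and we have shown the threshold to be sharp only under peak constraints. We treat channel noise only in the ranges of Theorems~\ref{thm:noise} and~\ref{thm:cor}. Finally, we do not know whether a correlated jammer can force \eqref{eq:main} throughout the range of Theorem~\ref{thm:main}. The constants in Theorem~\ref{thm:cor} have not been optimized.

\section{Conclusion}
We found the exact minimax distortion for any Gaussian source over any noiseless linear channel, when an omniscient jammer has at least half of the largest deliverable signal energy. In this range no nonlinear code of any blocklength improves on sending principal components uncoded, however badly the source and the channel are matched. For the identity channel, the conclusion holds asymptotically under peak constraints beyond the same threshold. In the restricted ranges stated above, it also holds with channel noise and against a jammer that sees only the codeword.

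\end{document}
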